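\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{hyp}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{det}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\title{Sharp conditions for the numerical evaluation\\ of operator determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
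\begin{document}
\maketitle

\begin{abstract}
For an integral operator $K$ on a compact metric space with kernel $g(x,y)h(x,y)$, $h$ continuous, we show that every consistent and stable product integration rule approximates $\Det_p(I+zK)$ locally uniformly, provided that $x\mapsto g(x,\cdot)$ is continuous in $L^{p/(p-1)}$. No Schatten class assumption is needed. The exponent is optimal: below it, no deterministic method which reads finitely many rows of the kernel converges for all kernels on $[0,1]$, even for those of self-adjoint trace class operators. In particular, Karambal's convergence theorem is false as stated, for every $p$. We determine when stability can be omitted and, for $p\ge2$, exactly which monotone majorants of a diagonal singularity are admissible. We also give rates of convergence, at an eigenvalue and at an arbitrary point.
\end{abstract}

\section{Introduction}
Let $X$ be a compact metric space with a Borel probability measure $\mu$ of full support, and consider the operator
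\[
Ku(x)=\int_X k(x,y)u(y)\dd\mu(y),\qquad k(x,y)=g(x,y)h(x,y),
\]
where $h$ is continuous and $g$ carries the singularities. When the $p$-modified Fredholm determinant $d_p(z)=\Det_p(I+zK)$ exists, its zeros are the numbers $z$ for which $(I+zK)u=0$ has a nonzero solution. Product integration replaces $K$ by an operator $K_N$ of finite rank, and $d_p$ by the modified determinant $d_{Np}$ of an $N\times N$ matrix. We ask when $d_{Np}$ converges to $d_p$, and how fast.

For continuous kernels, Bornemann \cite{Bo} extended a result of Hilbert to all convergent quadrature rules. Gallo, Zweck and Latushkin \cite{GZL} treated $p=1,2$ for continuous matrix-valued kernels on the line, under regularity and decay assumptions. The work closest to ours is that of Karambal \cite{Ka}, who allows every $g$ which is continuous off the diagonal and whose rows $g_x=g(x,\cdot)$ vary continuously in $L^1$. His Theorem~3.3 asserts that $d_{Np}\to d_p$ whenever $K$ lies in the Schatten class $\J_p$ and $\{K_N\}$ is collectively compact in the sense of Anselone \cite{An}. The proof has a gap. Collective compactness controls the eigenvalues outside a fixed disc about zero, but not the joint contribution of the growing number of eigenvalues inside it.

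We find the condition which replaces $K\in\J_p$. Suppose that $x\mapsto g_x$ is continuous in $L^{r'}$, where $1/r+1/r'=1$. Call a rule consistent if $K_N\to K$ strongly for all such $g$, and stable if it satisfies a Marcinkiewicz--Zygmund inequality in $L^p$. There are three cases, the negative statements being for $X=[0,1]$.
\begin{itemize}
\item If $r<p$ or $r=p=2$, every consistent rule gives $d_{Np}\to d_p$ (Theorem~\ref{main}).
\item If $r=p\ne2$, every consistent and stable rule does so, but some consistent rule does not (Theorem~\ref{main} and Proposition~\ref{unstable}).
\item If $r>p$, no deterministic method which reads finitely many rows converges for all kernels of the class. This holds for adaptive and nonlinear methods, and even when $K$ is known to be self-adjoint and of trace class (Theorem~\ref{nogo} and Corollary~\ref{false}).
\end{itemize}
The first two cases include operators which are unbounded on $L^2$. The third disproves \cite[Theorem~3.3]{Ka} and shows that no change of nodes or weights repairs it. For $p\ge2$ and the Chebyshev rule, among others, the Schatten hypothesis becomes the exact condition once it is imposed on a monotone majorant $\phi(\abs{x-y})$ of a kernel continuous off the diagonal (Theorems~\ref{major} and~\ref{nogo}). In the setting of Theorem~\ref{main} we also bound the error at an eigenvalue by the \emph{product} of the residuals of independent eigenfunctions, where \cite[Theorem~3.4]{Ka} has a root of a single residual.

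Several of our tools are known. Continuity of the rows in a Lebesgue norm was used by Sloan \cite{Sl} to analyse product integration for integral equations. The eigenvalue estimate behind Section~2 is due to Johnson, K\"onig, Maurey and Retherford \cite{JKMR}, and the corresponding determinants were developed by K\"onig \cite{Ko}; see also Hansmann \cite{Ha}. Their continuity theorems do not apply to $K_N-K$, which in general does not tend to zero even in operator norm.

Section~2 defines the determinants and proves a perturbation bound whose constant does not depend on the measure space. Section~3 contains the convergence theorems, their converses and the rates. Section~4 works out examples.

\section{The $p$-modified Fredholm determinants}
Throughout, $p\ge1$ is an integer and $r'$ is the exponent conjugate to $r$. For a compact operator $A$ on a Hilbert space, $\la_n(A)$ and $\sigma_n(A)$ are its eigenvalues and singular values, repeated by multiplicity and ordered by decreasing modulus. The norm of $\J_r$ is $\norm{A}_r=\norm{(\sigma_n)}_{\ell^r}$. We take the following facts from \cite{GK,Si}. For $A\in\J_p$,
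\begin{equation}\label{prod}
\Det_p(I+A)=\prod_n(1+\la_n)\exp\Bigl(\sum_{j=1}^{p-1}\frac{(-\la_n)^j}{j}\Bigr),
\end{equation}
and the modulus of this product is at most $\exp(c_p\sum\abs{\la_n}^p)$. The map $A\mapsto\Det_p(I+A)$ is holomorphic on $\J_p$. It is Lipschitz on each ball about zero, with a constant depending only on $p$ and the radius. If $I+A$ is invertible, its derivative in the direction $E$ is
\begin{equation}\label{deriv}
(-1)^{p-1}\tr(BA^{p-1}E),\qquad B=\Det_p(I+A)\,(I+A)^{-1}.
\end{equation}
Finally, if $A=A_0+A_1$ and $s\ge1$, the inequalities of Weyl, Ky Fan and H\"older give
\begin{equation}\label{fan}
\max\{\abs{\la_n(A)},\sigma_n(A)\}\le\frac1n\sum_{j\le n}\sigma_j(A)\le n^{-1/2}\norm{A_0}_2+n^{-1/s}\norm{A_1}_s .
\end{equation}

For $1\le r\le\infty$, let $\G_r$ be the Banach space of kernels for which $x\mapsto k_x$ is continuous from $X$ to $L^{r'}(\mu)$, with norm
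\[
[k]_r=\max_{x\in X}\norm{k_x}_{L^{r'}} .
\]
These norms decrease as $r$ increases, and $\G_\infty$ is the class of \cite[Hypothesis~3.1]{Ka}. A partition of unity shows that the degenerate kernels, that is the finite sums $\sum\varphi_a(x)\psi_a(y)$ with $\varphi_a\in C(X)$ and $\psi_a\in L^{r'}$, are dense in $\G_r$. Hence each $k\in\G_r$ has a jointly measurable representative, and $K$ is compact on $C(X)$. Also $[kh]_r\le[k]_r\norm{h}_\infty$ for $h\in C(X^2)$.

Part (i) of the next lemma is a case of Russo's inequality \cite{Ru}. Part (ii) is a change of density in the manner of Weis \cite{We}.

\begin{lem}\label{density}
\emph{(i)} Let $2\le r<\infty$ and let $\tilde\mu$ be a measure of mass at most $2$. If almost all rows and columns of $k$ have norm at most $M$ in $L^{r'}(\tilde\mu)$, then $\norm{K}_r\le\sqrt2M$ on $L^2(\tilde\mu)$.

\emph{(ii)} Let $k_i\in\G_{r_i}$ with $2\le r_i<\infty$, for $i=1,\dots,m$. There is a function $\omega\ge1$ with $\int\omega\dd\mu\le2$ such that each $K_i$ extends to $L^2(\omega\mu)$ and satisfies $\norm{K_i}_{r_i}\le3m[k_i]_{r_i}$ there.
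\end{lem}
\begin{proof}
(i) Take $M=1$, and suppose first that $\log\abs{k}$ is bounded where $k\neq0$. Put $k_\zeta=\abs{k}^{r'(1-\zeta/2)}\sgn k$. For $\operatorname{Re}\zeta=0$, Schur's test bounds the operator norm by $1$. For $\operatorname{Re}\zeta=1$, the Hilbert--Schmidt norm is at most $\sqrt2$. Since $k_{2/r}=k$, the three lines theorem for Schatten norms \cite[Chapter~2]{Si} gives the claim. In general $\abs{k}$ defines a bounded operator, by Schur's test. So the truncations of $k$ give operators converging weakly to $K$, and the bound passes to the limit.

(ii) Normalise $[k_i]_{r_i}=1$. The positive operator
\[
Sf(y)=\frac1{2m}\sum_{i=1}^m\int\abs{k_i(x,y)}^{r_i'}f(x)\dd\mu(x)
\]
has norm at most $1/2$ on $L^1(\mu)$. Thus $\omega=\sum_{n\ge0}S^n1$ satisfies $\omega\ge1$, $\int\omega\dd\mu\le2$ and $S\omega\le\omega$. With respect to $\omega\mu$, the kernel of $K_i$ is $k_i(x,y)/\omega(y)$. The $r_i'$-th power of its modulus has integral at most $1$ along a row, and at most $2m\,\omega(y)^{1-r_i'}\le2m$ along a column. Apply (i) with $M=2m$.
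\end{proof}

If $K$ is compact on both $C(X)$ and $L^2(\omega\mu)$, it has the same nonzero eigenvalues on the two spaces, with the same multiplicities. Indeed, outside the two spectra the resolvents agree on $C(X)$, hence so do the Riesz projections, whose ranks are then equal because $C(X)$ is dense. For $p\ge2$ and $k\in\G_p$ we may therefore define $D_p(k)$ as the product \eqref{prod} over the eigenvalues of $K$ on $C(X)$. It equals $\Det_p(I+K)$ on every space $L^2(\omega\mu)$ on which $K\in\J_p$, the case $\omega=1$ included.

For $p=1$, let $P_n$ be the conditional expectations of finite Borel partitions of $X$ whose mesh tends to zero. Then $\abs{\tr(P_nK)}\le[k]_1$, and $\tr(P_nK)\to\tr K$ if $K$ is of trace class, in particular if $k$ is degenerate. By density, $\tau(k)=\lim\tr(P_nK)$ exists for all $k\in\G_1$, is independent of the partitions, and satisfies $\abs{\tau(k)}\le[k]_1$. We put $D_1(k)=D_2(k)e^{\tau(k)}$. This is the usual determinant when $K\in\J_1$, and Fredholm's when $k$ is continuous. For every $p$ we write $d_p(z)=D_p(zk)$.

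\begin{lem}\label{lip}
Let $1\le r\le p\le t<\infty$ and $(p-1)/r+1/t\ge1$. If $k,\tilde k\in\G_r$ and $[k]_p,[\tilde k]_p\le M$, then
\[
\abs{D_p(k)-D_p(\tilde k)}\le C\bigl(1+[k]_r+[\tilde k]_r\bigr)^{p-1}[k-\tilde k]_t ,
\]
where $C$ depends only on $p$ and $M$. One may always take $r=t=p$.
\end{lem}
\begin{proof}
If $p=1$ then $r=t=1$, and the claim follows from the case $p=r=t=2$ and the bound on $\tau$. Let $p\ge2$ and $\bar r=\max\{r,2\}$. By Lemma~\ref{density} we can work on one Hilbert space on which the $\J_p$ and $\J_{\bar r}$ norms of $K$ and $\tilde K$, and the $\J_t$ norm of $E=K-\tilde K$, are at most $15$ times the corresponding kernel norms. Put $A=\tilde K+\theta E$. The entire function $\theta\mapsto\Det_p(I+A)$ either vanishes identically or has finitely many zeros in $[0,1]$. It is therefore enough to bound \eqref{deriv} for $0\le\theta\le1$.

The Lipschitz property, applied to \eqref{deriv} in directions of rank one, gives $\norm{BA^{p-1}}\le C$. Since
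\[
(I+A)^{-1}=\sum_{j=0}^{p-2}(-A)^j+(I+A)^{-1}(-A)^{p-1},
\]
also $\norm{B}\le C$. If $r\ge2$ or $p\ge3$, then $(p-1)/\bar r+1/t\ge1$, and H\"older's inequality bounds \eqref{deriv} by $C\norm{A}_{\bar r}^{p-1}\norm{E}_t$, as required.

If $r<2=p$, write $BAE=\Det_2(I+A)AE-BA^2E$. The last term has trace norm at most $C\norm{A}_2^2\norm{E}_t$. Let $a$ and $e$ be the kernels of $A$ and $E$ with respect to $\mu$. As $1/r'+1/t'\le1$,
\[
\abs{\tr(AE)}=\Bigl|\iint a(x,y)e(y,x)\dd\mu(x)\dd\mu(y)\Bigr|\le[a]_r[e]_t.\qedhere
\]
\end{proof}

\section{Convergence analysis}
A \emph{rule} is a sequence of maps $L_Nu=\sum_{j=1}^Nu(x_j)\ell_j$, where $N$ runs through an infinite set of positive integers. The distinct nodes $x_j\in X$ and the functions $\ell_j\in L^\infty(\mu)$ depend on $N$. Product integration is defined by
\[
K_Nu(x)=\int g_x\,L_N(h_xu)\dd\mu=\sum_{j=1}^Nw_j(x)h(x,x_j)u(x_j),\qquad w_j(x)=\int g_x\ell_j\dd\mu .
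\]
When $L_N$ is polynomial interpolation, this is the operator of \cite{Ka}. Its nonzero eigenvalues are those of the matrix
\[
A_N=A_N(g,h)=\bigl(w_j(x_i)h(x_i,x_j)\bigr)_{i,j=1}^N ,
\]
and we put $d_{Np}(z)=\Det_p(I+zA_N)$. We consider two properties of a rule, for $1\le r,s<\infty$.

\begin{hyp}[$r$-consistency]
For every $u\in C(X)$, $L_Nu\to u$ weakly in $L^r(\mu)$.
\end{hyp}
\begin{hyp}[$s$-stability]
There are a constant $C_0$ and, for each $N$, a probability vector $\nu=(\nu_j)$ such that the inequality
\begin{equation}\label{MZ}
\Bigl\lVert\sum_jc_j\ell_j\Bigr\rVert_{L^r}\le C_0\Bigl(\sum_j\nu_j\abs{c_j}^s\Bigr)^{1/s},\qquad c\in\mathbb{C}^N,
\end{equation}
holds with $r=s$.
\end{hyp}

An $r$-consistent rule has $\Lambda=\sup_N\norm{L_N}_{C(X)\to L^r}<\infty$, by uniform boundedness. For $g\in\G_r$ and $\norm{u}_\infty\le1$, the functions $K_Nu$ are then uniformly bounded, and
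\[
\abs{K_Nu(x)-K_Nu(x')}\le\Lambda\bigl(\norm{g_x-g_{x'}}_{L^{r'}}\norm{h}_\infty+[g]_r\norm{h_x-h_{x'}}_\infty\bigr).
\]
By the Arzel\`a--Ascoli theorem, $\{K_N\}$ is collectively compact and $K_N\to K$ strongly on $C(X)$. Conversely, strong convergence for $h=1$ and all $g\in\G_r$ independent of $x$ is $r$-consistency.

\begin{rem}\label{rules}
Take $\ell_j=1_{E_j}$ and $x_j\in E_j$, for Borel partitions $\{E_j\}$ of $X$ whose mesh tends to zero. This piecewise constant rule is consistent and stable for all exponents, with $\nu_j=\mu(E_j)$. On $[0,1]$, always with Lebesgue measure, the \emph{Chebyshev rule} is polynomial interpolation at $x_j=\frac12(1+\cos\frac{(2j-1)\pi}{2N})$. It is $s$-stable for $1<s<\infty$ with $\nu_j=1/N$, by the Marcinkiewicz--Zygmund inequality \cite[Chapter~X, \S7]{Zy}. As it reproduces polynomials of degree less than $N$, it is consistent for all exponents.
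\end{rem}

If \eqref{MZ} holds for finitely many pairs $(r,s)$, we average the corresponding vectors with the uniform one. This gives a single strictly positive $\nu$, at the cost of enlarging $C_0$. The nodes with the measure $\nu$ form a space to which Section~2 applies. On it, $A_N(g,h)$ has the kernel $a_N(x_i,x_j)=w_j(x_i)h(x_i,x_j)/\nu_j$. Since $\sum c_jw_j(x)=\int g_x\sum c_j\ell_j\dd\mu$, duality turns \eqref{MZ} into
\begin{equation}\label{disc}
[a_N]_s\le C_0[g]_r\norm{h}_\infty .
\end{equation}

\begin{thm}\label{main}
Let $1\le r\le p$ and let the rule be $r$-consistent. If $r=p\ne2$, suppose also that it is $p$-stable. Then, for all $g\in\G_r$ and $h\in C(X^2)$,
\[
d_{Np}(z)\to d_p(z)\qquad(N\to\infty)
\]
uniformly on bounded subsets of $\mathbb{C}$.
\end{thm}
\begin{proof}
We first show that \eqref{MZ} holds for the pair $(r,p)$. If $r=p\neq2$ this is assumed. Otherwise $r\le2\le p$ or $2<r<p$. In these cases every operator $T\colon\ell^N_\infty\to L^r$ has $p$-summing norm at most $C(r,p)\norm{T}$, by theorems of Grothendieck and Maurey \cite[Theorems~3.5 and~11.14]{DJT}. Pietsch's domination theorem \cite[Theorem~2.12]{DJT} then gives a probability vector $\nu$ with $\norm{Tc}\le C(r,p)\norm{T}\norm{c}_{L^p(\nu)}$. We apply this to $Tc=\sum c_j\ell_j$, whose norm is at most $\Lambda$.

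Now use Lemma~\ref{lip} with all exponents equal to $p$, once on $X$ and once on the nodes. Both $gh$ and $a_N$ are bilinear in $(g,h)$. By \eqref{disc}, for bounded $z$ and for $(g,h),(\tilde g,\tilde h)$ in a bounded subset of $\G_r\times C(X^2)$, the corresponding determinants satisfy
\begin{equation}\label{equi}
\abs{d_p(z)-\tilde d_p(z)}+\sup_N\abs{d_{Np}(z)-\tilde d_{Np}(z)}\le C\bigl([g-\tilde g]_r+\norm{h-\tilde h}_\infty\bigr).
\end{equation}
It therefore suffices to treat a dense set of pairs, say $g=\sum_a\varphi_a(x)\psi_a(y)$ and $h=\sum_b\xi_b(x)\eta_b(y)$ with $\varphi_a,\xi_b,\eta_b$ continuous. Then
\[
K_Nu=\sum_{a,b}\varphi_a\xi_b\int\psi_aL_N(\eta_bu)\dd\mu .
\]
So $K_N$ has the same nonzero eigenvalues as the matrix, indexed by pairs $(a,b)$ and $(a',b')$, with entries
\[
\int\psi_aL_N(\eta_b\varphi_{a'}\xi_{b'})\dd\mu .
\]
The same holds for $K$ with $L_N$ removed. The size of these matrices is fixed, and their entries converge by consistency. Hence their modified determinants converge locally uniformly.
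\end{proof}

For singularities on the diagonal of $[0,1]^2$ one can go beyond $\G_p$. For a nonincreasing $\phi\colon(0,1]\to[0,\infty)$, put
\[
I_p(\phi)=\Bigl(\int_0^1\phi(v)^pv^{p-2}\dd v\Bigr)^{1/p}.
\]
By monotonicity, $I_p(\phi)<\infty$ if and only if $\sum_n(\phi(1/n)/n)^p<\infty$. For $p\ge3$ this is weaker than $\phi\in L^{p'}$. For instance, it allows $\phi(v)=v^{-1/p'}\abs{\log v}^{-a}$ near zero whenever $a>1/p$, while $\phi\in L^{p'}$ needs $a>1/p'$.

We shall use the following lower bound twice. Suppose that a compact operator $B$ on $L^2(0,1)$ has a kernel which is at least $c$ almost everywhere on each $Q_i\times Q_i$, for disjoint intervals $Q_1,\dots,Q_n$. Testing $B$ on the orthonormal functions $\abs{Q_i}^{-1/2}1_{Q_i}$ gives
\begin{equation}\label{lower}
\sum_{j\le n}\sigma_j(B)\ge c\sum_{i\le n}\abs{Q_i}.
\end{equation}

\begin{thm}\label{major}
Let $X=[0,1]$ and $p\ge2$, and let $\phi$ be positive and nonincreasing. The kernel $\phi(\abs{x-y})$ defines an operator in $\J_p$ if and only if $I_p(\phi)<\infty$.

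Suppose that this holds, and that the rule is $2$-consistent and $s$-stable for some $s>p$. If $g$ is continuous off the diagonal, $\abs{g(x,y)}\le\phi(\abs{x-y})$ there, and $h\in C(X^2)$, then $K\in\J_p$ and $d_{Np}(z)\to\Det_p(I+zK)$ uniformly on bounded sets.
\end{thm}
\begin{proof}
If $\phi(\abs{x-y})$ defines an operator in $\J_p$, then \eqref{lower} with $n$ equal intervals gives $\frac1n\sum_{j\le n}\sigma_j\ge\phi(1/n)/n$. Hardy's inequality yields $I_p(\phi)<\infty$.

Assume from now on that $I_p(\phi)<\infty$. Fix a continuous $\eta\colon[0,\infty)\to[0,1]$ which is $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. For any kernel $e$ put $e^\delta=e\,\eta(\abs{x-y}/\delta)$, so that $g^\delta$ is continuous. If $p=2$, then $\phi\in L^2$, the operators are Hilbert--Schmidt, and $g=\lim g^\delta$ lies in $\G_2$. Thus Theorem~\ref{main} applies.

Let $p\ge3$. Since $\phi(v)\le Cv^{-1/p'}$, we have $\phi\in L^{s'}$, and so $g\in\G_s$. The rule is $2$-stable by the first step of the preceding proof. Let $e$ be continuous off the diagonal with $\abs{e}\le\psi(\abs{x-y})$, where $\psi$ is nonincreasing and $I_p(\psi)<\infty$. Let $E$ be the operator with kernel $eh$. We claim that
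\begin{equation}\label{lorentz}
\norm{E}_p+\sup_N\Bigl(\sum_n\abs{\la_n(A_N(e,h))}^p\Bigr)^{1/p}\le CI_p(\psi).
\end{equation}

We use the splitting of real interpolation, as is customary for weakly singular kernels. The numbers $b_m=2^{-m/p'}\psi(2^{-m})$, $m\ge1$, satisfy $\norm{b}_{\ell^p}\le CI_p(\psi)$. Given $l\ge0$, let $e_0=e^\delta$ with $\delta=2^{-l}$, and let $e_1=e-e_0$. Sum over the strips $2^{-m}\le\abs{x-y}\le2^{1-m}$. The rows and columns of $e_0$ in $L^2$, and those of $e_1$ in $L^{s'}$, are bounded respectively by
\[
C\sum_{m\le l+1}b_m2^{m(1/2-1/p)}\qquad\text{and}\qquad C\sum_{m\ge l+1}b_m2^{m(1/s-1/p)} .
\]
By Lemma~\ref{density}(i), these quantities bound, up to a constant, the $\J_2$ and $\J_s$ norms of the two parts of $E$. By \eqref{disc} and Lemma~\ref{density}(ii), they also bound those of the two parts of $A_N(e,h)$, for a suitable inner product. This inner product depends on $l$, but the eigenvalues do not. Thus \eqref{fan} gives, for $2^l\le n<2^{l+1}$,
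\[
\sigma_n(E)+\abs{\la_n(A_N(e,h))}\le C\,2^{-l/p}\sum_mb_m2^{-\kappa\abs{m-l}},
\]
where $\kappa=\min\{1/2-1/p,\,1/p-1/s\}>0$. Summing $p$-th powers and using Young's convolution inequality proves \eqref{lorentz}. The bound for $\norm{E}_p$ did not use continuity, so it also applies to the kernel $\phi(\abs{x-y})$.

It follows that $K\in\J_p$. Take $e=g-g^\delta$ and $\epsilon=I_p(\phi1_{(0,\delta]})$, which tends to $0$ with $\delta$. By \eqref{lorentz}, replacing $g$ by $g^\delta$ changes $\Det_p(I+zK)$ by $O(\epsilon)$ for bounded $z$. Also by \eqref{lorentz}, the entire function
\[
F(\zeta)=\Det_p\bigl(I+zA_N(g-\zeta e,h)\bigr)
\]
is bounded on $\abs{\zeta}\le1/\epsilon$, uniformly in $N$, $\delta$ and bounded $z$. Schwarz's lemma gives $\abs{F(1)-F(0)}\le C\epsilon$ for $\epsilon<1$. So $d_{Np}$ also changes by $O(\epsilon)$, uniformly in $N$. Theorem~\ref{main} with $r=2$, applied to $g^\delta$, finishes the proof.
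\end{proof}

We turn to the converses. The next definition is modelled on the general algorithms of \cite{SCI}, and we argue by an adversary construction of the kind used there.

\begin{Def}
A \emph{row-sampling method} on a class $\K$ of kernels is a sequence of maps $\Gamma_N\colon\K\to\mathbb{C}$ with the following property. For each $N$ and $k\in\K$ there is a finite set $S_N(k)\subset X$ such that $\Gamma_N(\tilde k)=\Gamma_N(k)$ whenever $\tilde k\in\K$ agrees with $k$ on $S_N(k)\times X$.
\end{Def}

This covers quadrature, collocation and product integration, with adaptive nodes and arbitrary postprocessing. Let $\K_\phi$ be the class of symmetric kernels on $[0,1]^2$ which are continuous except possibly at $(0,0)$, satisfy $0\le k(x,y)\le\phi(\abs{x-y})$ for $x\ne y$, and define trace class operators on $L^2(0,1)$.

\begin{thm}\label{nogo}
Let $p\ge1$ and $z\ne0$. Let $\phi$ be positive, nonincreasing and unbounded, with $I_p(\phi)=\infty$. For every row-sampling method on $\K_\phi$ there is $k\in\K_\phi$ such that $\Gamma_N(k)$ does not converge to $\Det_p(I+zK)$.
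\end{thm}
\begin{proof}
\emph{Step 1: a block which changes the determinant.} Let $J\subset(0,1)$ be a closed interval of positive length. Choose a continuous $\chi$ supported in $J$, with $0\le\chi\le1$, which equals $1$ on an interval $J'$ with $0<\abs{J'}\le1/4$. Put
\[
f_M(x,y)=\chi(x)\chi(y)\sum_{m=1}^M\bigl(\phi(2^{-m})-\phi(2^{1-m})\bigr)\bigl(1-2^m\abs{x-y}\bigr)_+ .
\]
This kernel is continuous and positive semidefinite, so its operator $F_M$ is positive and of trace class. Telescoping gives $0\le f_M\le\phi(\abs{x-y})$.

Let $n\le2^M$ and choose $l$ with $n\le2^l<2n$. If $x,y\in J'$ and $\abs{x-y}\le\abs{J'}/n$, the terms with $m\le l$ give $f_M\ge\frac12(\phi(1/n)-\phi(1))$. By \eqref{lower},
\[
\sum_{j\le n}\sigma_j(F_M)\ge\tfrac12\abs{J'}\bigl(\phi(1/n)-\phi(1)\bigr),\qquad n\le2^M .
\]
Hence $\norm{F_M}_p\to\infty$. For $p=1$ this holds because $\phi$ is unbounded, and for $p\ge2$ by Hardy's inequality and $I_p(\phi)=\infty$.

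Scaling down, we obtain a continuous $b\in\K_\phi$, supported in $J\times J$, with $B\ge0$ and $\norm{zB}_p=1/4$. In the series
\[
\log\Det_p(I+zB)=\sum_{j\ge p}(-1)^{j-1}z^j\tr(B^j)/j
\]
the first term has modulus $4^{-p}/p$, and the others add up to at most a third of this. Therefore, with $c>0$ depending only on $p$,
\begin{equation}\label{jump}
\abs{\Det_p(I+zB)-1}\ge c .
\end{equation}

\emph{Step 2: removing the block while keeping some rows.} Given a finite set $S$, let $\vartheta(x)=\min\{1,n\dist(x,S)\}$ and
\[
b^\flat(x,y)=b(x,y)\bigl(1-\vartheta(x)\vartheta(y)\bigr).
\]
Then $b^\flat$ is continuous, lies in $\K_\phi$ and agrees with $b$ on $S\times[0,1]$. As $n\to\infty$, multiplication by $\vartheta$ tends strongly to the identity. Since $B$ is of trace class, $\norm{B^\flat}_1=\norm{B-\vartheta B\vartheta}_1\to0$.

\emph{Step 3: the kernel.} Suppose that the method converges for every kernel of $\K_\phi$, and write $\Delta(k)=\Det_p(I+zK)$. Start with $k^{(0)}=0$, $S^{(0)}=\{0\}$ and $N_0=0$. At stage $m$, choose a closed interval $J_m\subset(0,1/m)$ disjoint from $S^{(m-1)}$ and from $J_1,\dots,J_{m-1}$. Let $b_m$ be the block of Step~1 on $J_m$. Choose $N_m>N_{m-1}$ with
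\[
\abs{\Gamma_{N_m}(k^{(m-1)}+b_m)-\Delta(k^{(m-1)}+b_m)}<1/m ,
\]
and put $S^{(m)}=S^{(m-1)}\cup S_{N_m}(k^{(m-1)}+b_m)$. Apply Step~2 with $S=S^{(m)}$ so that $\norm{zB_m^\flat}_1\le2^{-m-1}$, and set $k^{(m)}=k^{(m-1)}+b_m^\flat$.

The squares $J_m\times J_m$ are disjoint and accumulate only at $(0,0)$. So $k=\sum_mb_m^\flat$ belongs to $\K_\phi$. Moreover $\Delta(k^{(m)})\to\Delta(k)$, and $\Delta(k)\ne0$ because $\norm{zK}\le1/2$. The intervals after $J_m$ avoid $S^{(m)}$, so $k$ agrees with $k^{(m-1)}+b_m$ on $S^{(m)}\times[0,1]$. The blocks act on orthogonal subspaces, and hence
\[
\Gamma_{N_m}(k)=\Gamma_{N_m}(k^{(m-1)}+b_m)=\Delta(k^{(m-1)})\Det_p(I+zB_m)+o(1).
\]
By \eqref{jump} this does not tend to $\Delta(k)$, a contradiction.
\end{proof}

\begin{cor}\label{false}
Let $p\ge1$ and $z\ne0$. No row-sampling method converges to $\Det_p(I+zK)$ for all self-adjoint trace class operators on $L^2(0,1)$ whose kernels lie in $\bigcap_{r>p}\G_r$ and are continuous off $(0,0)$. In particular, for one such kernel the Chebyshev rule gives a collectively compact sequence $K_N\to K$ on $C[0,1]$, while $d_{Np}(z)\not\to\Det_p(I+zK)$.
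\end{cor}
\begin{proof}
Apply Theorem~\ref{nogo} with $\phi(v)=v^{-1/p'}(1-\log v)$. For $r>p$ we have $\phi\in L^{r'}$, so cutting off near the diagonal shows that $\K_\phi\subset\G_r$. For the last statement take $g=k$, $h=1$ and $\Gamma_N(k)=d_{Np}(z)$, and recall that the Chebyshev rule is $r$-consistent for every finite $r$.
\end{proof}

It remains to examine the stability assumption. For $p\ge3$ the example below is in the spirit of Kwapie\'n's theorem \cite{Kw} that an operator from $c_0$ to $\ell^p$, $p>2$, need not be $p$-summing.

\begin{prop}\label{unstable}
Let $X=[0,1]$ and $p\ne2$. There are a $p$-consistent rule, $g\in\G_p$ and $h\in C(X^2)$ such that $d_{Np}$ converges uniformly on no neighbourhood of $0$.
\end{prop}
\begin{proof}
The coefficient of $z^p$ in $d_{Np}$ is $(-1)^{p-1}\tr(A_N^p)/p$. It is a continuous polynomial of degree at most $2p$ on $\G_p\times C(X^2)$. If these polynomials were bounded at each point, Baire's theorem would bound them uniformly on some ball. Cauchy's estimates on complex lines through its centre would then bound them uniformly on every ball. So it suffices to make $\tr(A_N^p)$ unbounded with $g,h$ of norm at most $1$ which may depend on $N$. By piecewise linear interpolation, we may prescribe the rows of $g$ at the nodes and the values of $h$ at pairs of nodes.

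For $p=1$ take the Chebyshev rule, $h=1$ and $g_{x_j}=\sgn\ell_j$. Then $\tr A_N=\int_0^1\sum_j\abs{\ell_j}\ge c\log N$, by the theorem of Erd\H{o}s and Szabados \cite{ES}.

Let $p\ge3$ and $q=p'<2$. For $n\ge3$, divide $[0,1]$ into equal intervals $Q_i$, $i\in\mathbb{Z}_n$, and start from the piecewise constant rule at their midpoints. Let $\abs{m}$ denote the distance to $0$ in $\mathbb{Z}_n$, and put
\[
f(m)=n^{-1/p}(1+\abs{m})^{-1/q},\qquad\delta_n=(\log n)^{-1/(2p)} .
\]
Add distinct new nodes $x_{j,\xi}$, for $j\in\mathbb{Z}_n$ and $\xi\in\{\pm1\}^{\mathbb{Z}_n}$, with
\[
\ell_{j,\xi}=\delta_n2^{-n}\sum_i\xi_if(i-j)\,n^{1/p}1_{Q_i}.
\]
By duality and the Cauchy--Schwarz inequality in $\xi$, the added part of $L_N$ has norm from $C(X)$ to $L^p$ at most
\[
\delta_n\sup_{\norm{a}_{\ell^q}\le1}\sum_j\Bigl(\sum_iv_{ij}^2\Bigr)^{1/2},\qquad v_{ij}=\abs{a_i}f(i-j).
\]
For $\la>0$, at most $2n^{1-q}\la^{-q}$ of the $v_{ij}$ exceed $\la$. Since $1<q<2$, integration in $\la$ shows that the $v_{ij}>1/n$ have sum $O(1)$, and that the remaining $v_{ij}$ have sum of squares $O(1/n)$. By the Cauchy--Schwarz inequality in $j$, the supremum is $O(1)$. As $\delta_n\to0$, the rule is $p$-consistent.

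Let the row of $g$ be $0$ at the midpoints and $n^{1/q}1_{Q_i}$ at $x_{i,\xi'}$, and let $h(x_{i,\xi'},x_{j,\xi})=\xi_i$. The corresponding entry of $A_N$ is $\delta_n2^{-n}f(i-j)$. Therefore
\[
\tr(A_N^p)=\delta_n^p\sum_{m_1+\dots+m_p=0}\ \prod_{i=1}^p(1+\abs{m_i})^{-1/q},
\]
with $m_i\in\mathbb{Z}_n$. Since $p/q=p-1$, each range $2^l\le m_1,\dots,m_{p-1}<2^{l+1}\le n$ contributes at least a positive constant to the sum. Thus $\tr(A_N^p)\ge c\sqrt{\log n}$.
\end{proof}

We now estimate the error, first at an eigenvalue.

\begin{thm}\label{eigen}
Under the assumptions of Theorem~\ref{main}, let $u_1,\dots,u_m\in C(X)$, $m\ge1$, be linearly independent solutions of $(I+z_0K)u=0$. Then there is a constant $C$ such that, for all large $N$,
\[
\abs{d_p(z_0)-d_{Np}(z_0)}\le C\prod_{i=1}^m\norm{Ku_i-K_Nu_i}_\infty .
\]
\end{thm}
\begin{proof}
We have $d_p(z_0)=0$. Choose $\psi_i\in C(X)$ with $\int\psi_iu_j\dd\mu=\delta_{ij}$. By consistency, the matrix $(\int\psi_iL_Nu_j\dd\mu)$ tends to the identity. For large $N$ there are thus uniformly bounded linear combinations $\psi_{iN}$ of $\psi_1,\dots,\psi_m$ with $\int\psi_{iN}L_Nu_j\dd\mu=\delta_{ij}$. Put
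\[
\rho_i=(I+z_0K_N)u_i=z_0(K_N-K)u_i,\qquad R_i=A_N\bigl(\rho_i(x)\psi_{iN}(y),1\bigr),
\]
and
\[
F(\zeta)=\Det_p\Bigl(I+z_0A_N-\sum_{i=1}^m\zeta_iR_i\Bigr).
\]
The matrix in this formula maps the vector of nodal values of $u_j$, which is nonzero, to that of $(1-\zeta_j)\rho_j$. So $F(0)=0$ if some $\rho_j$ vanishes, and in any case $F(\zeta)=0$ whenever some $\zeta_j=1$.

Assume that no $\rho_j$ vanishes. By \eqref{disc} and Lemma~\ref{lip}, $\abs{F}\le C$ on the polydisc $\abs{\zeta_i}\le1/\norm{\rho_i}_\infty$, with $C$ independent of $N$. The radii exceed $1$ for large $N$. By Schwarz's lemma, a holomorphic function which is bounded by $C$ on $\abs{\zeta}\le R$, $R>1$, and vanishes at $1$ has modulus at most $C/R$ at $0$. Applying this in each variable in turn gives $\abs{F(0)}\le C\prod\norm{\rho_i}_\infty$.
\end{proof}

At an arbitrary point the error is governed by best approximation of the kernel.

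\begin{thm}\label{rate}
Under the assumptions of Theorem~\ref{main}, let $U\subset C(X)$ be a finite-dimensional subspace such that $L_N(u_1u_2u_3)=u_1u_2u_3$ for all $u_1,u_2,u_3\in U$. Then, for $\abs{z}\le R$,
\[
\abs{d_p(z)-d_{Np}(z)}\le C\Bigl(\inf_{\tilde g\in U\otimes L^{r'}}[g-\tilde g]_r+\inf_{\tilde h\in U\otimes U}\norm{h-\tilde h}_\infty\Bigr).
\]
The constant depends only on $p$, $r$, $R$, the rule, and upper bounds for $[g]_r$ and $\norm{h}_\infty$.
\end{thm}
\begin{proof}
Let $V$ be the span of the products $u_1u_2$ with $u_1,u_2\in U$. The operators $\tilde K$ and $\tilde K_N$ formed from $\tilde g$ and $\tilde h$ have their ranges in $V$. They agree on $V$, because $L_N(\tilde h_xu)=\tilde h_xu$ for $u\in V$. Hence they have the same nonzero eigenvalues, and $\tilde d_p=\tilde d_{Np}$. In the infima we may assume that $[\tilde g]_r\le2[g]_r$ and $\norm{\tilde h}_\infty\le2\norm{h}_\infty$. The result follows from \eqref{equi}.
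\end{proof}

For polynomial interpolation one can take for $U$ the polynomials of degree at most $(N-1)/3$. No smoothness of $g$ in $y$ is required.

\section{Examples}
The results of this section are derived analytically. In the first three examples, $0<\alpha<1$ and $\beta=1-\alpha$, the integer $p$ is the least one with $p\beta>1$, and $\gamma=p\beta-1$.

\begin{exmp}
On $[0,1]$ let $h=1$ and $g(x,y)=\abs{f(x)-y}^{-\alpha}$, where $f\colon[0,1]\to[0,1]$ is any continuous function. Then $g\in\G_p$, since $\alpha p'<1$. By Theorem~\ref{main}, both rules of Remark~\ref{rules} give $d_{Np}\to d_p$. If $\alpha\ge1/2$ and $f$ is constant on an interval, then $K$ is unbounded on $L^2(0,1)$, so it lies in no Schatten class there.
\end{exmp}

\begin{exmp}\label{abel}
On $[0,1]$ let $g(x,y)=\abs{x-y}^{-\alpha}$, as in \cite[Example~4]{Ka}, and let $h$ be H\"older continuous with exponent $\gamma$. We show that the Chebyshev rule satisfies, uniformly for bounded $z$,
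\begin{equation}\label{abelrate}
\abs{d_p(z)-d_{Np}(z)}=
\begin{cases}
O(N^{-\gamma}),&1/\beta\notin\mathbb{Z},\\
O(N^{-\gamma+\epsilon})\text{ for every }\epsilon>0,&1/\beta\in\mathbb{Z}.
\end{cases}
\end{equation}
Let $j_n$ be Jackson's kernel. It is an even trigonometric polynomial of degree at most $n$ and integral $1$, with $0\le j_n(v)\le Cn(1+n\abs{v})^{-4}$ on $[-\pi,\pi]$. Define
\[
g^{(n)}(2\cos\theta,y)=\int_{-\pi}^{\pi}\abs{2\cos(\theta-v)-y}^{-\alpha}j_n(v)\dd v ,
\]
a polynomial of degree at most $n$ in $x=2\cos\theta$. For $t>1/\beta$, scaling on the real line gives $\norm{g_x-g_{x'}}_{L^{t'}}\le C\abs{x-x'}^{\beta-1/t}$ for all real $x,x'$. Hence
\[
[g-g^{(n)}]_t\le Cn^{1/t-\beta}.
\]
The zeros of $2\cos\theta-y$ are simple, uniformly for $y\in[0,1]$. The bound on $j_n$ therefore gives $0\le g^{(n)}(x,y)\le C(\abs{x-y}+1/n)^{-\alpha}$, so that
\[
[g^{(n)}]_r\le Cn^{(1/r-\beta)_+},\qquad r\ne1/\beta .
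\]

Choose $r\in(p-1,p)$ with $r\ne1/\beta$, and define $t>p$ by $(p-1)/r+1/t=1$. The rule is stable for $r$, $p$ and $t$. By Lemma~\ref{lip} and \eqref{disc}, replacing $g^{(n)}$ by $g^{(2n)}$ changes $d_p$, and every $d_{Np}$, by at most
\[
Cn^{(p-1)(1/r-\beta)_++1/t-\beta}.
\]
If $1/\beta\notin\mathbb{Z}$ we can take $r<1/\beta$, and the exponent is $-\gamma$. Otherwise $1/\beta=p-1$ and $\gamma=\beta$, and the exponent $1/t-\gamma$ tends to $-\gamma$ as $r\downarrow p-1$. Take $n=\lfloor(N-1)/3\rfloor$ and sum over $n,2n,4n,\dots$. Since $g^{(m)}\to g$ in $\G_p$, replacing $g$ by $g^{(n)}$ changes both determinants by an amount of the order stated in \eqref{abelrate}. For the pair $(g^{(n)},h)$, Theorem~\ref{rate} in $\G_p$ and Jackson's theorem for $h$ bound the error by $Cn^{-\gamma}$. This proves \eqref{abelrate}.
\end{exmp}

\begin{exmp}\label{circle}
In the periodic analogue the order $N^{-\gamma}$ is exact. On the circle with normalised length, take $g(x,y)=\abs{2\sin\frac{x-y}2}^{-\alpha}$, $h=1$, and trigonometric interpolation at $N=2n+1$ equispaced nodes. The eigenvalues of $K$ are the Fourier coefficients
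\[
\hat g(j)\sim c\abs{j}^{-\beta},\qquad c=\pi^{-1}\Gamma(\beta)\sin(\pi\alpha/2),
\]
and those of $A_N$ are the $\hat g(j)$ with $\abs{j}\le n$. Summing the logarithms of the missing factors in \eqref{prod} gives
\[
n^{\gamma}\bigl(d_{Np}(z)-d_p(z)\bigr)\to\frac{2(-cz)^p}{p\gamma}\,d_p(z).
\]
\end{exmp}

\begin{exmp}
On $[0,1]$ consider the kernel of \cite[Example~2]{Ka},
\[
k(x,y)=\tfrac1{12}-\tfrac12\abs{x-y}+\tfrac12(x-y)^2 ,
\]
with $p=1$ and Gauss--Legendre quadrature. Take $g=1$ and $h=k$, and let the $\ell_j$ be the indicators of consecutive intervals whose lengths are the Gauss weights. By the Chebyshev--Markov--Stieltjes inequalities, the $j$-th interval contains the $j$-th node. So this is a piecewise constant rule as in Remark~\ref{rules}.

At $z_0=-4\pi^2n^2$, $n\ge1$, there are two eigenfunctions, $u_1=\cos2\pi nx$ and $u_2=\sin2\pi nx$. The derivative of $k_xu_i$ has bounded variation, uniformly in $x$. For such integrands the error of Gauss quadrature is $O(N^{-2})$ \cite{DS}. Theorem~\ref{eigen} with $m=2$ gives $d_{N1}(z_0)=O(N^{-4})$. This rate was observed numerically in \cite{Ka}, where the analysis predicts only $O(N^{-2})$.
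\end{exmp}

\section{Conclusion}
Membership of $K$ in a Schatten class, even in the trace class, does not guarantee that $\Det_p(I+zK)$ can be computed from rows of the kernel. Among Lebesgue conditions on the rows, continuity in $L^{p/(p-1)}$ is the exact requirement. Among monotone majorants of a diagonal singularity on an interval, with $p\ge2$, it is $I_p(\phi)<\infty$. The piecewise constant rule reaches both thresholds, and so does the Chebyshev rule for $p\ge2$.

We have not removed the $\epsilon$ in \eqref{abelrate} when $1/\beta$ is an integer, and we have proved a matching lower bound only in the periodic case of Example~\ref{circle}. Randomised methods are not covered by Theorem~\ref{nogo}.

\end{document}
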